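# Hiding the Queue: Bayesian Dynamic Pricing When Delay Costs Are Unknown

Claude

*Autonomous unpublished manuscript*

A provider posts prices in a finite-buffer $M/M/1$ queue. Her customers are patient or impatient, with delay costs $c_L<c_H$, in an unknown proportion. We ask whether she should show them the queue, assuming that she can commit to a pricing and disclosure policy. If the proportion is known, hiding the queue is worth nothing. If it is unknown and customers share her prior, a customer's own type can be made into evidence about congestion. For every prior, we give a necessary and sufficient condition under which her long-run revenue exceeds that of a provider who knows the proportion and shows the queue. Under a uniform prior and a load of at most $(c_L/(2c_H-c_L))^2$, posted prices earn the entire first-best surplus in the long run. For two-point priors whose odds ratio is at most $c_H/c_L$, we characterize the long-run optimal policy for every buffer size. If customers know the proportion, a policy that hides the queue finitely often finds long-run optimal prices with probability one, and its regret is bounded uniformly in the discount rate. Always showing the queue can force unbounded regret.

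*Key words:* Bayesian learning; delay information; dynamic pricing; queueing; surplus extraction

## 1. Introduction

Most models of queue pricing take the mix of customer types to be common knowledge. Afèche and Ata (2013) take this knowledge away from the provider, who must learn the fraction $q$ of patient customers from their responses to her prices. Their customers see the queue, so the model never has to say what customers believe about $q$. This paper lets the provider withhold the queue length and asks two questions. First, can she earn more than in the known scenario benchmark, which bounds every policy in their model? Second, can she escape the incomplete learning that they identify?

We keep their queue, their two types, first-in-first-out service, and a single posted price per customer. We add only that the provider may commit to what she says about the queue. This freedom has no value when $q$ is known. When $q$ is unknown, the answer to the first question can be yes if customers are also uncertain, and the answer to the second is yes if they are not.

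The first effect arises because a patient customer considers a patient market more likely than an impatient customer does. Suppose the provider quotes the same price when the queue is long and the market looks patient as when the queue is short and the market looks impatient. Patient customers then expect a longer wait than impatient ones. This difference offsets the difference in their delay costs, and it can do so exactly. The second effect arises because the hidden queue can encode the provider's sales record. A customer who knows $q$ can predict that record, so his response to one price reveals what he knows.

Our main contributions are an exact condition for the first effect to pay, valid for every prior and buffer size, and conditions under which it eliminates all information rents. We also show that the second effect gives bounded regret without any prior.

## 2. Literature Review

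Afèche and Ata (2013) extend the model of Naor (1969) to two types in an unknown proportion. They solve the Bayesian problem for a small buffer and study larger buffers numerically. Three further streams bear on our work.

*Delay information in queues.* Hassin (1986) compares showing and hiding the queue under a static price. With identical customers, dynamic pricing of a visible queue collects the whole surplus (Chen and Frank 2001). Hassin and Koshman (2017) and Lingenbrink and Iyer (2019) match that revenue with one price and coarse announcements. Anunrojwong et al. (2023) design announcements for two types with known arrival rates and no prices. Guo et al. (2022) study disclosure under uncertain service quality. Hassin et al. (2023) observe that a customer's own arrival is evidence about an uncertain arrival rate. Here the evidence is his type, so different types expect different waits. This is what allows hiding to beat dynamic pricing of a visible queue, and not merely match it.

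*Correlated types and disclosure.* An unknown $q$ makes customers' types correlated. Crémer and McLean (1988) show that a seller can then extract all surplus through payments contingent on others' reports; see also Segal (2003) and Krähmer (2020). Our provider has no reports, menus, or contingent payments. Her only instrument is the wait, whose distribution her own sales determine. The gain is the linkage principle (Milgrom and Weber 1982, Ottaviani and Prat 2001) run in reverse. We use concavification as in Kamenica and Gentzkow (2011). The pairwise, noncrossing pools of Proposition 6 follow Rayo and Segal (2010), whose distribution of states is exogenous.

*Pricing and learning.* Incomplete learning goes back to Rothschild (1974), and our lower bound adapts the argument of Lai and Robbins (1985). Chen et al. (2026) study online learning of queue-dependent prices. The idea that an ignorant seller can draw on better informed buyers appears in Caillaud and Robert (2005) and Tang et al. (2026). Section 6 carries it out with posted prices and a hidden queue.

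## 3. Model

Customers arrive at rate $\lambda$ to a first-in-first-out exponential server with rate $\mu$. Let $\rho=\lambda/\mu$. The system starts empty and holds at most $K$ customers, where $2\le K<\infty$. The small buffer system of Afèche and Ata is $K=2$. When the queue is shown, any $K\ge R\mu/c_L$ gives their general buffer system.

Service is worth $R$. Waiting before service costs a patient customer $c_L>0$ per unit of time and an impatient customer $c_H>c_L$. Put
$$a=c_H/\mu,\qquad b=c_L/\mu,\qquad \kappa=a/b,$$
and assume $R>a$. The *scenario* $q\in(0,1)$ is drawn once from a prior $F$. Given $q$, customers are independently patient with probability $q$. The prior has mean $\bar q$, and its support has endpoints $q_{\min}$ and $q_{\max}$. A *Bernoulli prior* puts probability $\alpha\in(0,1)$ on $q_o$ and $1-\alpha$ on $q_p<q_o$. We write $\omega(q)=q/(1-q)$.

The provider observes arrivals, responses, and departures, but not types. She commits to a policy that, depending on the history and private randomization, either turns an arrival away or makes him an *offer*: a bounded price and a message. The customer sees the offer, the time, and his own type. He buys if his expected net value is nonnegative. A policy is always paired with purchase decisions that obey this rule under the distribution they generate.

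Except where stated otherwise, customers know only $F$. Let $N$ be the number in the system just before an arrival. Given $q$, the arrival's type is independent of $N$ and of the offer. After offer $s$, patient and impatient customers therefore expect the queue lengths
$$w_L=\frac{E[qN\mid s]}{E[q\mid s]},\qquad w_H=\frac{E[(1-q)N\mid s]}{E[1-q\mid s]}.\tag{1}$$
Both types buy if and only if the price is at most $R-\max\{aw_H,bw_L\}$.

Let $V_\beta$ be a policy's expected revenue at discount rate $\beta>0$. The *optimal long-run revenue* $G$ is the supremum over policies of $\liminf_{\beta\downarrow0}\beta V_\beta$.

*Benchmarks.* For $c\in[0,a]$, let $M(q,c)$ be the control problem with known $q$ and three actions at each queue length $n<K$:

- $\ell$ (price low): admit everyone and earn $R-cn$ per customer;
- $h$ (price high): admit only patient customers and earn $R-bn$ from each;
- $r$: reject.

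Denote its optimal discounted value from the empty state by $v_\beta(q;c)$ and its optimal average reward by $g(q;c)$. For $\eta\in[0,1]$, define
$$c_\eta(q)=(1-\eta)\,[a(1-q)+bq]+\eta\,a\,\frac{1-q}{1-q_{\min}}\le a,$$
and put
$$G_0=E\,g(q;a),\qquad W=E\,g(q;c_0(q)).$$
Thus $G_0$ is the revenue of a provider who knows $q$ and shows the queue. The quantity $W$ is first-best welfare, which is what she would earn if she also saw every customer's type.

*Plans.* Long-run behavior is described by a *plan*, a joint distribution of $(q,N,A,S)$. Here $q\sim F$, the action is $A\in\{\ell,h,r\}$, and $S$ is a real label. We require $A=r$ if $N=K$, $A\ne h$ if $N=0$, and
$$P(N=n+1\mid q)=\rho\,[P(N=n,A=\ell\mid q)+qP(N=n,A=h\mid q)],\qquad n<K.\tag{2}$$
Under $h$, the provider shows the queue and charges $R-bN$. Arrivals with $A=\ell$ and a common label form a *pool*. They are told only the label and are charged the highest price that both types accept. Showing the queue is the case $S=N$. The plan's revenue is $\lambda$ times the expected payment.

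Consider a pool with probability $X$ in which $q$ has mean $\hat q$. Let $Y_L=E[qN;\text{pool}]$ and $Y_H=E[(1-q)N;\text{pool}]$. By (1), its expected payment is
$$RX-\max\Big\{\frac{aY_H}{1-\hat q},\ \frac{bY_L}{\hat q}\Big\}.\tag{3}$$
The maximum is at least $aY_H+bY_L$, the delay cost actually incurred. Equality holds exactly when $aw_H=bw_L$. We then call the pool *balanced*; its customers keep no surplus.

**Lemma 1.** *(i) $G$ is at least the revenue of any plan. (ii) Under a Bernoulli prior, $G$ equals the revenue of some plan with finitely many labels.*

A plan conditions on $q$, but the provider need not know it in advance. The policies that prove (i) first experiment and then approximate the plan. All proofs are in the appendix.

## 4. Analysis of a Small Buffer System

Take $K=2$, $\lambda=\mu=1$, $R=100$, $c_L=18$, $c_H=27$, $q_p=0.2$, $q_o=0.8$, and $\alpha=1/2$. A provider who knows $q$ and shows the queue prices low in the pessimistic scenario and high in the optimistic one. She earns $57.67$ and $59.14$, respectively, so $G_0=58.40$.

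Now let her hide the queue and charge $85$ whenever there is room, except that she charges $100$ when the scenario is optimistic and the system is empty. If everyone buys, the price $85$ arises in three equally likely situations: pessimistic and empty, pessimistic and busy, and optimistic and busy.

A patient customer weights these situations as $0.2:0.2:0.8$, so $w_L=5/6$. An impatient customer weights them as $0.8:0.8:0.2$, so $w_H=5/9$. Both expect a delay cost of exactly $15$, and both buy. Revenue is $59.17$, which equals $W$. Proposition 1 determines when this can happen.

**Proposition 1.** *Let $K=2$, let the prior be Bernoulli, and suppose that $R>(1+\rho)a+\rho^2q_o(a-b)$, so that it is efficient to fill the buffer. Then $G_0<W$, and $G=W$ if and only if*
$$\omega(\bar q)\ \ge\ \kappa\,\omega\!\left(\frac{\rho\bar q+(1-\alpha)q_p}{\rho+1-\alpha}\right).\tag{4}$$

The example satisfies (4) with equality. The condition becomes easier as the load falls. Arrivals who find an empty system in a pessimistic market are the resource that the provider uses up, and they are plentiful in light traffic.

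## 5. General Buffer System

### 5.1. Disclosure Under Known Demand Scenario

**Proposition 2.** *If customers know $q$, no policy earns more than $v_\beta(q;a)$ in scenario $q$, for any $\beta>0$. Hence showing the queue is optimal if the provider also knows $q$.*

Customers who know $q$ agree on the expected wait. Because delay costs are linear, pooling queue lengths then only averages the prices that the provider could have charged separately.

### 5.2. Disclosure Under Unknown Demand Scenario

Our first result holds at every discount rate.

**Proposition 3.** *Suppose $F$ is not a point mass. Consider a policy that shows the queue, uses the three actions of $M(q,a)$, always prices low when $N\le1$, and prices high at some time with positive probability. Then another policy makes exactly the same sales and has strictly larger $V_\beta$ for every $\beta>0$.*

The proposition applies to the optimal Bayesian policies that Afèche and Ata compute for their two general buffer examples. In the second example, the prior must be high enough that the provider experiments. The next result compares hiding with the stronger benchmark $G_0$.

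**Proposition 4.** *For any prior, let $U=\min_{\eta\in[0,1]}E\,g(q;c_\eta(q))$. Then*
$$G_0\le G\le U\le W,\qquad\text{and}\qquad G>G_0\ \text{ if and only if }\ U>G_0 .$$
*In particular, $G>G_0$ if, with positive prior probability, $q>q_{\min}$ and some long-run optimal rule for $M(q,a)$ prices low in a nonempty queue with positive frequency.*

Checking the condition requires only known scenario problems. The bound $U$ combines two limits on the provider. She cannot collect more than the surplus, and she cannot make impatient customers believe in a market more pessimistic than $q_{\min}$. The proposition says that nothing else can prevent a gain. If $q_{\min}=0$, then $U=W$, so hiding pays whenever private information costs her anything.

The gain can be the whole of $W-G_0$.

**Proposition 5.**

*(i) If $F$ is uniform on $(0,1)$ and $\rho<1$, then*
$$G\ \ge\ G_0+\min\Big\{1,\ \frac{1-\rho}{4\kappa(\kappa-1)\rho}\Big\}\,(W-G_0).$$
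*In particular, $G=W$ for every $K$ and every $R>a$ whenever $\rho\le\big(c_L/(2c_H-c_L)\big)^2$.*

*(ii) Fix any prior and all parameters except $\lambda$. If $\omega(\bar q)>\kappa\,\omega(q_{\min})$, then $G=W$ for all sufficiently small $\lambda$. If $\omega(\bar q)<\kappa\,\omega(q_{\min})$, then $G<W$ for all sufficiently small $\lambda$.*

For the delay costs $14$ and $16$ in the second example of Afèche and Ata, part (i) gives first-best revenue under a uniform prior at all loads up to $0.6$.

We next describe the optimal policy for a Bernoulli prior. For $i\in\{p,o\}$, let $\pi_{in}$ be the probability of scenario $i$ and queue length $n$. Let $\ell_{in}$ and $h_{in}$ be the parts of $\pi_{in}$ assigned to the two selling actions. For $0\le n<m<K$, the *pair* $(n,m)$ pools mass $x_{nm}$ from queue length $n$ in the pessimistic scenario with mass $z_{nm}$ from queue length $m$ in the optimistic one. Define
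$$\phi(x,z)=\frac{xz}{(1-q_p)x+(1-q_o)z},\qquad\phi(0,0)=0.$$

**Proposition 6.** *Suppose the prior is Bernoulli and $\omega(q_o)\le\kappa\,\omega(q_p)$. Then $G/\lambda$ is the maximum of the concave function*
$$\sum_{i}\sum_{n<K}\big[\ell_{in}(R-an)+q_ih_{in}(R-bn)\big]+a(q_o-q_p)\sum_{n<m}(m-n)\,\phi(x_{nm},z_{nm})\tag{5}$$
*over nonnegative variables satisfying*
$$\sum_n\pi_{pn}=1-\alpha,\quad\sum_n\pi_{on}=\alpha,\quad\ell_{in}+h_{in}\le\pi_{in},\quad h_{i0}=0,$$
$$\pi_{i,n+1}=\rho(\ell_{in}+q_ih_{in}),\quad\sum_mx_{nm}\le\ell_{pn},\quad\sum_nz_{nm}\le\ell_{om}.$$
*An optimal plan pools the pairs with $x_{nm}z_{nm}>0$ and otherwise shows the queue. No two such pairs have $n<n'$ and $m>m'$, so there are at most $2K-3$ of them.*

The second sum in (5) is the value of hiding, and it is of first order in $q_o-q_p$. To see the consequence, let $\alpha=1/2$ and $q_p,q_o=\bar q\mp\delta$. Suppose that an optimal rule for $M(\bar q,a)$ prices low at $N=1$. Using it in both scenarios changes revenue by $O(\delta^2)$, while pooling the pair $(0,1)$ adds a term of order $\delta$. A little uncertainty about $q$ is then strictly better for the provider than none.

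## 6. Price Convergence with Informed Customers

Now suppose that customers know $q$ and the provider does not. With a visible queue this changes nothing, and the optimal Bayesian policy may settle on a wrong price forever (Afèche and Ata 2013, Proposition 6). With a hidden queue, Proposition 2 rules out beating the known scenario benchmark, but she can come within a constant of it.

**Proposition 7.** *Suppose customers know $q$.*

*(i) There are a policy and a constant $C$, both independent of $F$, $q$, and $\beta$, with the following properties in every scenario $q\in(0,1)$. From a random time with mean at most $C$, the policy shows the queue and follows a long-run optimal rule for $M(q,a)$. For every $\beta>0$, it earns at least $v_\beta(q;a)-C$.*

*(ii) Let the prior be Bernoulli with $g(q_o;a)>g(q_p;a)$. Suppose that pricing high is strictly suboptimal at every $1\le n<K$ in the average reward Bellman equation of $M(q_p,a)$. Then there is $\varepsilon>0$ such that, for all small $\beta$, every policy that always shows the queue has*
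$$V_\beta\le E\,v_\beta(q;a)-\varepsilon\log(1/\beta).$$

The hypotheses of (ii) include the small buffer case on which Afèche and Ata focus, their condition (13) at $\beta=0$.

The policy in (i) sends a message that means "either the system is empty because a coin came up heads, or it is busy and my last $k$ high prices were all accepted." The larger $q$ is, the likelier the second explanation, and the less the customer will pay. For a Bernoulli prior and $(q_o/q_p)^k>2\kappa$, there is a price that both types strictly accept under $q_p$ and strictly refuse under $q_o$. One response then identifies the scenario with certainty.

## 7. Concluding Remarks

Whether to show the queue is a trivial question when the mix of delay costs is known, and a substantive one when it is not. With uncertain customers, hiding can lift revenue above the known scenario benchmark and up to first-best. With informed customers, it lets the provider learn long-run optimal prices with certainty at bounded cost.

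Our results have limits. They assume commitment, Bayesian customers, linear delay costs, and two types, and the lower bounds use the equilibrium that the provider intends. We have not solved the discounted problem exactly. The explicit policy of Proposition 6 requires a Bernoulli prior with a moderate odds ratio. The load bound in Proposition 5(i) is sufficient, and we do not claim that it is necessary.

## Appendix: Proofs

### A.1. Preliminaries

Under every stationary rule and from every state, the system is empty one time unit later with probability bounded below by a positive constant. Hence the rule's discounted value is within a constant $C_0$ of its average reward divided by $\beta$. This holds uniformly in the rule, the initial state, $q$, $c$, and $\beta$. In particular,
$$|v_\beta(q;c)-g(q;c)/\beta|\le C_0.\tag{6}$$

Let $f$ be a relative value function of $M(q,c)$, with $D_n=f_n-f_{n+1}$ and $D_{-1}=0$. The average reward Bellman equation is
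$$g=\mu D_{n-1}+\lambda\max\{R-cn-D_n,\ q(R-bn-D_n),\ 0\}\quad(n<K),\qquad g=\mu D_{K-1}.\tag{7}$$
Thus $D_n\le g/\mu\le\rho R$. Because $g>0$, action $\ell$ is the only maximizer at $n=0$. A stationary rule is optimal exactly when it uses only maximizers in the states it visits with positive frequency.

**Lemma 2.** *If customers know only $F$, then $V_\beta\le E\,v_\beta(q;c_\eta(q))$ for every policy, every $\beta>0$, and every $\eta\in[0,1]$.*

*Proof.* Fix a time and an offer $s$ with price $p$. Suppose both types accept, so that $p\le R-aw_H$ and $p\le R-bw_L$. Averaging these bounds with weights $E[1-q\mid s]$ and $E[q\mid s]$ gives $p\le E[R-c_0(q)N\mid s]$. The first bound and $E[1-q\mid s]\le1-q_{\min}$ give $p\le E[R-c_1(q)N\mid s]$. Hence $p\le E[R-c_\eta(q)N\mid s]$.

If only patient customers accept, the expected payment is at most $E[q(R-bN)\mid s]$ by (1). If only impatient customers accept, it is at most $E[(1-q)(R-aN)\mid s]$.

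Given $q$, the set of types who would accept is a nonanticipating control. So $V_\beta$ is at most the expected value of $M(q,c_\eta(q))$ with a fourth action that admits only impatient customers. Mixing $\ell$ and $r$ with probabilities $1-q$ and $q$ gives the same transitions as this action. It gives at least the same reward, since $c_\eta\le a$. ∎

**Proof of Lemma 1(i).** Coarsen the labels along refining finite partitions that generate the Borel sets. By martingale convergence, the conditional expectations in (1) converge almost surely. Prices are bounded, so revenue converges. We may therefore assume finitely many labels, each with positive probability.

Begin by showing the queue, charging $R$ at $N=0$ and $R-b$ at $N=1$, and rejecting otherwise. After $k$ quotes at $N=1$, draw $\tilde q$ from the posterior. Then $\tilde q\sim F$. Comparing the posterior mean with the sample mean gives
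$$E(\tilde q-q)^2=2E\operatorname{Var}(q\mid\text{data})\le 1/(2k).$$

From then on, draw $(A,S)$ from the plan's conditional distribution given scenario $\tilde q$ and the current $N$, rejecting in states of probability zero. Under $h$, show $N$ and charge $R-bN$. Under $\ell$, announce $S$ and charge $R-\max\{aw_H,bw_L\}$. Here (1) is computed from the time-$t$ distribution that results when customers act as intended, so acting as intended is optimal for them.

Given $(q,\tilde q)$, the queue is eventually a finite birth-death chain. Its birth rates differ by at most $\lambda|q-\tilde q|$ from those of the chain with scenario and rule $\tilde q$. By (2), the latter has the plan's distribution given $\tilde q$ as its stationary law. Stationary laws are Lipschitz in the birth rates.

Let $t\to\infty$ and then $k\to\infty$. The revenue from $h$ and the quantities $X,\hat q,Y_L,Y_H$ of every pool converge to those of the plan. The claim follows from the continuity of (3). ∎

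**Proof of Lemma 1(ii).** Describe a pool by its masses $y=(y_{in})\in\mathbb R_+^{2K}$. Let $\Gamma(y)$ be its payment (3) minus $\sum y_{in}(R-an)$. The function $\Gamma$ is continuous, homogeneous of degree one, and zero on unit vectors.

Let $\hat\Gamma(y)$ be the supremum of $\sum_j\Gamma(y^j)$ over finite decompositions $y=\sum_jy^j$. The graph of $\Gamma$ over the unit simplex has a compact convex hull. Hence the supremum is attained, and $\hat\Gamma$ is concave, homogeneous, and upper semicontinuous. It is nonnegative and superadditive, so it is also nondecreasing.

Take any policy. At time $t$, let $\pi_{in}$ be the probability of scenario $i$ and $N=n$. Let $\ell_{in}$, $h_{in}$, and $j_{in}$ be the parts of $\pi_{in}$ on which the offer would be accepted by both types, only patient customers, and only impatient customers. Add $(1-q_i)j_{in}$ to $\ell_{in}$. Then add $q_ih_{i0}$ to $\ell_{i0}$ and set $h_{i0}=0$. These changes preserve admission rates. By (1), Jensen's inequality, and monotonicity of $\hat\Gamma$, the revenue rate is at most
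$$\lambda\Big\{\sum_{i,n}\big[\ell_{in}(R-an)+q_ih_{in}(R-bn)\big]+\hat\Gamma(\ell)\Big\}.\tag{8}$$

Average $(\pi,\ell,h)$ over time with weight $\beta e^{-\beta t}$. By concavity, $\beta V_\beta$ is at most (8) evaluated at the averages. Moreover,
$$\frac{d}{dt}P(q=q_i,\,N>n)=\lambda(\ell_{in}+q_ih_{in})-\mu\pi_{i,n+1},$$
and the weighted average of the left side is $O(\beta)$. So every limit point as $\beta\downarrow0$ satisfies (2).

It follows that $G$ is at most the maximum of (8) over the compact set of flows satisfying (2). A maximizer, together with an optimal decomposition of $\ell$, is a plan with that revenue. Part (i) gives equality. ∎

### A.2. Proofs of the Propositions

**Proof of Proposition 1.** In $M(q,c_0(q))$, admitting everyone at $n=0,1$ gives
$$D_1=\rho\,\frac{R+\rho(R-c_0(q))}{1+\rho+\rho^2}.$$
The assumption on $R$ says that $R-a>D_1$ in both scenarios. By (7), this rule is uniquely optimal. It has $P(N=n\mid q)\propto\rho^n$. A plan therefore earns $W$ exactly when it uses this rule and all its pools are balanced. Showing $N=1$ is not balanced, so $G_0<W$.

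*Sufficiency.* Pool all arrivals who find $N=1$ with a fraction of those who find $N=0$ in the pessimistic scenario. Then $w_L/w_H=\omega(\bar q)/\omega(\hat q)$. As the fraction rises from zero to one, $\hat q$ falls continuously from $\bar q$ to the argument on the right of (4). If (4) holds, some fraction gives $w_L/w_H=\kappa$. The remaining arrivals to an empty system pay $R$. Lemma 1(i) gives $G=W$.

*Necessity.* If $G=W$, Lemma 1(ii) gives an efficient plan with finitely many pools, all balanced. Define
$$\Omega(u,v)=\frac{q_pu+q_ov}{(1-q_p)u+(1-q_o)v},$$
which is nondecreasing in $v$. Take a pool with pessimistic mass $x$ and optimistic mass $z$, of which $y_p$ and $y_o$ have $N=1$, where $y_p+y_o>0$. Balance means $\Omega(y_p,y_o)=\kappa\,\Omega(x,z)$. This forces $y_o>0$, and it implies
$$\Omega(y_p,y_o)\ge\kappa\,\Omega(x,y_o).\tag{9}$$

Clearing denominators shows that (9) is equivalent to $y_p/y_o\le\psi(x/y_o)$, where
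$$\psi(t)=\frac{[q_o(1-q_p)-\kappa q_p(1-q_o)]\,t-(\kappa-1)q_o(1-q_o)}{(\kappa-1)q_p(1-q_p)\,t+\kappa q_o(1-q_p)-q_p(1-q_o)}.$$
Both coefficients of the denominator are positive. The bracket must be positive too, since $y_p\ge0$. So $\psi$ is increasing and concave on $[0,\infty)$.

Apply Jensen's inequality across these pools with weights $y_o$. Up to a common factor, $\sum y_p=(1-\alpha)\rho$, $\sum y_o=\alpha\rho$, and $\sum x\le(1-\alpha)(1+\rho)$. Hence (9) holds with $(y_p,y_o,x)$ replaced by these three totals, which is (4). ∎

**Proof of Proposition 2.** Given $q$ and the offer $s$, both types expect $E[N\mid q,s]$. An offer that impatient customers accept is accepted by all, and its price is at most $E[R-aN\mid q,s]$. An offer that only patient customers accept has price at most $E[R-bN\mid q,s]$. Revenue is thus bounded by the reward of a nonanticipating control in $M(q,a)$. A provider who knows $q$ attains $v_\beta(q;a)$ by showing the queue, because $h$ is never needed at $n=0$. ∎

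**Proof of Proposition 3.** Choose $t_0$ such that a high price is quoted before $t_0$ with positive probability. For $t>t_0$, consider two events on which exactly one high price has been quoted before $t$. On $A_t$, it was refused and $N=0$ at time $t$. On $B_t$, it was accepted and $N=1$ at time $t$.

Both events have positive probability: it suffices that nobody arrives between the quote and $t$ and that the right number of services end. The posterior means of $q$ on these events are
$$m_A=\frac{E[q(1-q)]}{E[1-q]}<\bar q<\frac{E[q^2]}{E[q]}=m_B .$$
Let $z=P(B_t)$ and $x=\min\{P(A_t),\,(\kappa-1)z(1-m_B)/(1-m_A)\}$. Pool $B_t$ with a randomly chosen part of $A_t$ of probability $x$. Then
$$\frac1\kappa\le w_H=\frac{z(1-m_B)}{z(1-m_B)+x(1-m_A)}<\frac z{x+z}.$$

Because $bw_L\le b\le aw_H$, both types accept the price $R-aw_H$. Leave all other offers unchanged. Sales are the same, and at every $t>t_0$ the revenue rate rises by $\lambda a[z-(x+z)w_H]>0$. ∎

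**Proof of Proposition 4.** The inequalities follow from Lemmas 1 and 2 and from (6). They show that $G>G_0$ implies $U>G_0$.

Conversely, suppose $U>G_0$. For a plan, define
$$T_\eta=\lambda E[R-c_\eta(q)N;\,A=\ell]+\lambda E[q(R-bN);\,A=h]=(1-\eta)T_0+\eta T_1 .$$
Its maximum over plans is $E\,g(q;c_\eta(q))\ge U$. The attainable points $(T_0,T_1)$ form a convex set. If this set missed the quadrant $(G_0,\infty)^2$, a separating line would give an $\eta$ with $T_\eta\le G_0$ for all plans, a contradiction. So some plan $\mathcal P$ has $T_0>G_0$ and $T_1>G_0$.

The prior is not a point mass, since otherwise $c_1=a$ and $T_1\le G_0$. For the same reason, $\mathcal P$ has $E[N;A=\ell]>0$. Compute $Y_L$ and $Y_H$ over the event $\{A=\ell,N\ge1\}$ of $\mathcal P$, and put
$$q^*=\frac{bY_L}{aY_H+bY_L}<\frac{Y_L}{Y_H+Y_L}\le q_{\max}.$$

Consider the maximum in (3) as a function of $\hat q$. If $q^*>q_{\min}$, it equals $aY_H+bY_L$ at $\hat q=q^*$, and this is the cost of action $\ell$ in $T_0$. If $q^*\le q_{\min}$, it tends to $aY_H/(1-q_{\min})$ as $\hat q\downarrow q_{\min}$, and this is the cost in $T_1$. In either case we can fix $\hat q\in(q_{\min},q_{\max})$ such that $\mathcal P$, with this maximum as its cost, is worth some $T>G_0$.

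Mix $\mathcal P$, with weight $\varepsilon$, and a plan that shows the queue and earns $G_0$, with weight $1-\varepsilon$. Put the arrivals of $\mathcal P$ with $A=\ell$ and $N\ge1$ into one pool. In the second plan, $P(N=0,A=\ell\mid q)\ge(1+\rho+\dots+\rho^K)^{-1}$ for every $q$. Also, both $\{q<\hat q\}$ and $\{q>\hat q\}$ have positive prior probability.

For small $\varepsilon$, we can therefore add a mass $O(\varepsilon)$ of these arrivals with $N=0$ to the pool so that its mean becomes exactly $\hat q$. This does not change the pool's $Y_L$ or $Y_H$. Show the queue to everyone else. Revenue is $(1-\varepsilon)G_0+\varepsilon T>G_0$, and Lemma 1(i) applies.

For the last claim, note that $c_\eta(q)<a$ whenever $q>q_{\min}$. On the stated event, $g(q;c_\eta(q))>g(q;a)$ for every $\eta$, and elsewhere the weak inequality holds. The minimum defining $U$ is attained by continuity, so $U>G_0$. ∎

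**Proof of Proposition 5(i).** Let $\gamma$ be the minimum in the statement. Mix an efficient plan, with weight $\gamma$, and a plan that shows the queue and earns $G_0$, with weight $1-\gamma$. Both use $\ell$ at $N=0$. Summing (2) shows that both have $P(N\ge1\mid q)\le\rho$.

Let $z(s)\le\gamma\rho$ be the conditional mass, in scenario $s$, of arrivals from the efficient component with $A=\ell$ and $N\ge1$. Let $m(s)$ be their mean queue length. Give them the label $s$. To each unit of this mass, add $u(s)$ units of arrivals who find $N=0$ in scenario $s'=s/(2\kappa)$, where
$$u(s)=\frac{\kappa-1}{\frac{1-s'}{1-s}-\frac12}\le2(\kappa-1).$$
The prior is uniform and $ds=2\kappa\,ds'$. So scenario $s'$ must supply conditional mass
$$2\kappa\,u(s)z(s)\le4\kappa(\kappa-1)\gamma\rho\le1-\rho,$$
which is available. In pool $s$,
$$w_L=\frac{m(s)}{1+u(s)/(2\kappa)},\qquad w_H=\frac{m(s)}{1+u(s)(1-s')/(1-s)},$$
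and the choice of $u(s)$ gives $w_L=\kappa w_H$. Every such pool is balanced. Show the queue to everyone else. Revenue is then $\gamma W+(1-\gamma)G_0$, and Lemma 1(i) applies. Finally, $\gamma=1$ exactly when $\rho\le(2\kappa-1)^{-2}$. ∎

**Proof of Proposition 5(ii).** Write $\omega_0=\omega(q_{\min})$, so that $c_\eta(q)\le(1-q)a(1+\eta\omega_0)+qb$. Fix any $\eta$ with $a(1+\eta\omega_0)<R$. Because $D_1\le\rho R$, equation (7) shows that for small $\rho$, action $\ell$ is optimal at $n=0,1$ in $M(q,c_\eta(q))$ for all $q$. A plan that maximizes $T_\eta$ with these actions satisfies, uniformly in $q$,
$$P(N\ge1,A=\ell\mid q)=\rho+O(\rho^2),\qquad E[N;A=\ell\mid q]=\rho+O(\rho^2).\tag{10}$$

Suppose $\omega(\bar q)>\kappa\omega_0$, and take $\eta=0$. By (10), as $\rho\to0$, the quantity $q^*$ from the proof of Proposition 4 tends to the number $q^\circ$ with $\omega(q^\circ)=\omega(\bar q)/\kappa$. Thus $q_{\min}<q^\circ<\bar q$.

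The arrivals with $A=\ell$ and $N\ge1$ have mass $O(\rho)$, and their mean scenario tends to $\bar q$. The arrivals with $N=0$ and $q<(q_{\min}+q^\circ)/2$ have mass bounded away from zero. For small $\rho$, pooling the former with some of the latter gives $\hat q=q^*$. This pool is balanced, so the plan earns $W$.

Suppose instead $\omega(\bar q)<\kappa\omega_0$. Then $\Delta=E[c_1(q)-c_0(q)]=a\omega_0(1-\bar q)-b\bar q>0$. Take $\eta>0$ as above. By Proposition 4 and (10), for small $\rho$,
$$G\le T_\eta=T_0-\lambda\eta\,E[(c_1-c_0)N;A=\ell]\le W-\lambda\eta\rho\,(\Delta+O(\rho))<W.\qquad∎$$

**Proof of Proposition 6.** In any pool with $w_H>0$,
$$\frac{w_L}{w_H}=\frac{Y_L/Y_H}{\omega(\hat q)}\le\frac{\omega(q_o)}{\omega(q_p)}\le\kappa,$$
so the price is $R-aw_H$. Let the pool have masses $x,z>0$ in the two scenarios, with conditional queue length distributions $\xi$ and $\zeta$. Substituting in (3) and using homogeneity of $\phi$ gives
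$$\Gamma=a(q_o-q_p)\Big(\sum_mm\zeta_m-\sum_nn\xi_n\Big)\phi(x,z)=a(q_o-q_p)\sum_{n,m}(m-n)\,\phi(x\xi_n\zeta_m,\,z\xi_n\zeta_m).$$
If $x=0$ or $z=0$, then $\Gamma=0$.

Thus splitting a pool into two-point pools preserves revenue, and showing the queue in those with $m\le n$ does not lower it. On the nonnegative orthant,
$$\phi(x,z)=\min_{0\le\theta\le1}\Big\{\frac{\theta^2x}{1-q_o}+\frac{(1-\theta)^2z}{1-q_p}\Big\}.$$
So $\phi$ is concave and superadditive, and merging pools with the same $(n,m)$ does not lower revenue either. Conversely, every feasible point of (5) defines a plan with that revenue. Lemma 1 now gives the formula for $G$.

The last display extends $\phi$ to a finite concave function on $\mathbb R^2$, and the constraints are linear. Hence the last two families of constraints have Lagrange multipliers $\sigma_n,\tau_m\ge0$. At an optimum, $(x_{nm},z_{nm})$ maximizes
$$a(q_o-q_p)(m-n)\phi(x,z)-\sigma_nx-\tau_mz$$
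over the orthant. By homogeneity, the maximum is zero. By the Cauchy–Schwarz inequality,
$$\inf_{x,z>0}\frac{\sigma_nx+\tau_mz}{\phi(x,z)}=\Big(\sqrt{(1-q_o)\sigma_n}+\sqrt{(1-q_p)\tau_m}\Big)^2.$$
Therefore
$$\sqrt{(1-q_o)\sigma_n}+\sqrt{(1-q_p)\tau_m}\ \ge\ \sqrt{a(q_o-q_p)(m-n)}\qquad(n<m),$$
with equality for every pooled pair.

Suppose $(n,m)$ and $(n',m')$ are pooled with $n<n'<m'<m$. Combining their equalities with the inequalities for $(n,m')$ and $(n',m)$ gives
$$\sqrt{m-n}+\sqrt{m'-n'}\ge\sqrt{m'-n}+\sqrt{m-n'},$$
which contradicts strict concavity of the square root. The pooled pairs are thus totally ordered. Their sums $n+m$ are distinct elements of $\{1,\dots,2K-3\}$. ∎

**Proof of Proposition 7(i).** The average reward of each deterministic stationary rule is a continuous rational function of $q$ on $[0,1]$. There are finitely many such rules. So finitely many thresholds $\theta\in(0,1)$ divide $[0,1]$ into closed intervals, on each of which one rule is optimal. It suffices to decide, for each threshold in turn, whether $q>\theta$.

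Fix $\theta$, and choose $k$ with $2^k\ge2\kappa$ and $((1+\theta)/(2\theta))^k>2\kappa$. The provider runs rounds of unit length. Each starts at an integer time at which the system is empty, and between rounds she rejects everyone. At the start of a round she privately tosses a fair coin.

On heads, she rejects everyone during the first half of the round. On tails, during the first half she shows the queue, charges $R$ at $N=0$ and $R-b$ at $N=1$, and rejects otherwise. She stops selling once $k$ customers have accepted $R-b$ or one has refused it.

The first arrival in the second half, at time $t$, receives a *test offer* in two cases: the coin showed heads, or it showed tails, $k$ customers accepted $R-b$, and $N=1$. Otherwise he is rejected, as are all later arrivals in the round. The offer states $\theta$ and which of the two prices below is in use. Neither depends on anything that happened within the round.

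Condition on tails and on no earlier arrival in the second half. The second case then has probability $q^ku(t)$, where $u(t)\in(0,1]$ is its probability if all customers accept. So $u(t)$ does not depend on $q$. The customer therefore expects the queue length
$$w(q)=\frac{q^ku(t)}{1+q^ku(t)}.$$
This is strictly increasing in $q$, and $w(q)/w(\theta)$ lies between $\frac12(q/\theta)^k$ and $2(q/\theta)^k$. Rounds alternate between two test prices.

- At price $R-aw(\theta)$, everyone buys if $q\le\theta$, so a refusal proves that $q>\theta$. If $q>\theta$, impatient customers refuse. If $q\ge(1+\theta)/2$, everyone refuses. So when $q>\theta$, a refusal has probability at least $(1-\theta)/2$.
- At price $R-bw(\theta)$, nobody buys if $q>\theta$, so a purchase proves that $q\le\theta$. If $q\le\theta$, patient customers buy. If $q\le\theta/2$, everyone buys. So when $q\le\theta$, a purchase has probability at least $\theta/2$.

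Each round makes a test offer with probability at least $(1-e^{-\lambda/2})/2$, and the mean time between rounds is bounded. Hence all thresholds are decided correctly by a time $\tau$ whose mean is bounded uniformly in $q$.

The provider then shows the queue and follows the optimal rule. All prices before $\tau$ are positive. So her revenue is at least
$$E[e^{-\beta\tau}]\,g(q;a)/\beta-C_0\ \ge\ g(q;a)/\beta-\lambda R\,E\tau-C_0.$$
Now apply (6). ∎

**Proof of Proposition 7(ii).** With the queue shown, every offer acts as $\ell$, $h$, or $r$ and earns at most that action's reward. Let $g_i$ and $f^i$ solve (7) for $M(q_i,a)$. Let $d_i(n,A)\ge0$ be the slack of action $A$ in that equation. By Dynkin's formula, revenue in scenario $i$ is at most
$$g_i/\beta-E_i\int_0^\infty e^{-\beta t}d_i\,dt+O(1).$$
Put $T=1/\beta$ and $Z_i=\int_0^Td_i\,dt$. By (6), it suffices to show that $\max\{E_pZ_p,E_oZ_o\}$ is at least a positive multiple of $\log T$. All constants below are independent of the policy.

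Let $H$ be the time in $[0,T]$ during which the action is $h$. By hypothesis, $Z_p$ is at least a positive multiple of $H$. We are done if $E_pH\ge\sqrt T$, so assume otherwise.

Under $\ell$ and $r$, the reward and the generator $\mathcal L$ do not depend on $q$. So $d_o-d_p=g_o-g_p-\mathcal L(f^o-f^p)$. Under $h$, with the generator of scenario $p$, this identity holds up to a bounded error. Hence, for large $T$,
$$E_pZ_o\ge(g_o-g_p)T-O(1+E_pH)\ge(g_o-g_p)T/2.$$
Because $Z_o/T$ is bounded, there is a constant $\gamma>0$ such that $B=\{Z_o\ge\gamma T\}$ has $P_p(B)\ge\gamma$.

If $P_o(B)\ge T^{-1/2}$, then $E_oZ_o\ge\gamma\sqrt T$ and we are done. Otherwise, compare the laws of the history on $[0,T]$ in the two scenarios. They differ only through responses to high prices. Their relative entropy is therefore $\lambda I\,E_pH$, where $I$ is the relative entropy of Bernoulli$(q_p)$ with respect to Bernoulli$(q_o)$. The data processing inequality gives
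$$\lambda I\,E_pH\ge P_p(B)\log\frac1{P_o(B)}-\log2\ge\frac\gamma2\log T-\log 2.\qquad∎$$
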